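# Distributionally Robust Optimization with an Uncertain Mean: How Much Covariance Inflation Does Tractability Require?

Claude

*Autonomous unpublished manuscript*

Suppose that the mean of a random vector lies in an ellipsoid of squared radius $\gamma_1$ and that its covariance is at most $\gamma_2\Sigma_0$. The distributions meeting these conditions form a nonconvex set. Delage and Ye obtain a tractable model by enlarging this set, at the price of raising $\gamma_2$ to $\gamma_2+\gamma_1$. We determine how far this inflation can be reduced. For convex supports and costs that are finite maxima of concave functions, an inflation of $\gamma_1/\kappa$ can be reached by solving $2^{O(\kappa)}$ convex moment problems, whatever the dimension. For all fixed $\gamma_1,\gamma_2>0$, every algorithm needs $2^{\Omega(\kappa)}$ queries when the cost is given by an oracle. For explicit convex piecewise-linear costs and unrestricted support, the problem without inflation is NP-hard. Under the Exponential Time Hypothesis, the least inflation attainable for such costs in polynomial time has order $\gamma_1/\log N$, where $N$ is the input length. Finally, when $\gamma_1/\gamma_2$ may grow, worst-case probabilities are NP-hard to approximate even if the covariance may be inflated by any constant factor.

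*Subject classifications:* Programming: stochastic. Analysis of algorithms: computational complexity.

*Area of review:* Optimization.

## 1. Introduction

A decision maker who knows only that the distribution of a random vector $\xi\in\mathbb R^m$ belongs to a set $\mathcal D$ can protect herself by solving

$$\text{(DRSP)}\qquad \underset{x\in\mathcal X}{\text{minimize}}\quad \sup_{f\in\mathcal D}\ \mathbb E_f[h(x,\xi)].$$

Statistical analysis typically supplies an ellipsoid for the mean and an upper bound for the covariance. The set that records this information is $\mathcal C(\gamma_2)$, where

$$\mathcal C(\gamma)=\left\{f\ \middle|\ \begin{array}{l}\mathbb P(\xi\in\mathcal S)=1\\ (\mathbb E[\xi]-\mu_0)^{\mathsf T}\Sigma_0^{-1}(\mathbb E[\xi]-\mu_0)\le\gamma_1\\ \operatorname{Cov}(\xi)\preceq\gamma\Sigma_0\end{array}\right\}.$$

This set is generally nonconvex, because mixing distributions with different means creates covariance. Delage and Ye (2008) therefore measure second moments about the fixed point $\mu_0$. Their data-driven set $\mathcal D_1$ replaces the last constraint by $\mathbb E[(\xi-\mu_0)(\xi-\mu_0)^{\mathsf T}]\preceq(\gamma_2+\gamma_1)\Sigma_0$, so that

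$$\mathcal C(\gamma_2)\subseteq\mathcal D_1\subseteq\mathcal C(\gamma_2+\gamma_1).\tag{1}$$

They show that the DRSP over $\mathcal D_1$ is tractable. However, the mean can err in only one direction at a time, while $\mathcal D_1$ grants the extra variance in all directions at once. We ask how much of this inflation an efficient algorithm needs.

We keep their computational setting.

**Assumption 1.** *The set $\mathcal X\subseteq\mathbb R^n$ is compact and convex and has a separation oracle. It contains a ball of radius $\rho$ and lies in a known ball of radius $R$.*

**Assumption 2.** *The cost is $h=\max_{k\le K}h_k$. Each $h_k:\mathcal X\times\mathbb R^m\to\mathbb R$ is convex in $x$ and concave in $\xi$. An oracle returns its value, a subgradient in $x$ and a supergradient in $\xi$.*

**Assumption 3.** *The support $\mathcal S$ is closed and convex, contains $\mu_0$ and has a separation oracle. Moreover, $\Sigma_0\succ0$ and $\gamma_1,\gamma_2>0$.*

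Write $\Psi(x;\gamma)=\sup_{f\in\mathcal C(\gamma)}\mathbb E_f[h(x,\xi)]$. We omit $x$ when it is fixed.

**Definition 1.** Let $\kappa\ge1$ be an integer. A *bound of order $\kappa$* with tolerance $\eta>0$ is a number $v$ such that

$$\Psi(\gamma_2)\ \le\ v\ \le\ \Psi(\gamma_2+\gamma_1/\kappa)+\eta.\tag{2}$$

Such a bound is safe for $\mathcal C(\gamma_2)$, and its conservatism is at most that of an inflation by $\gamma_1/\kappa$. By (1), the Delage–Ye bound has order 1.

Section 2 reviews related work. In Section 3 we compute bounds of order $\kappa$ from $2^{O(\kappa)}$ convex moment problems, and we extend the method to decisions. Section 4 shows that the exponential dependence is necessary for all fixed $\gamma_1,\gamma_2>0$. The lower bound $2^{\Omega(\kappa)}$ is unconditional in the oracle model of Assumption 2. For explicit convex piecewise-linear costs, time $2^{o(\kappa)}\operatorname{poly}(N)$ would contradict the Exponential Time Hypothesis. We do not determine the best constant in the exponent. Section 5 treats worst-case probabilities when the uncertainty in the mean is large.

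## 2. Background

Moment-based distributionally robust optimization goes back to Scarf (1958) and is surveyed by Kuhn et al. (2024). Our starting point is Theorem 2 of Delage and Ye (2008). For bounded random vectors and sufficiently large samples, it gives a confidence region for the mean $\mu$ and covariance $\Sigma$ of the form

$$(\mu-\mu_0)^{\mathsf T}\Sigma^{-1}(\mu-\mu_0)\le\gamma_1/\gamma_2,\qquad \gamma_3\Sigma_0\preceq\Sigma\preceq\gamma_2\Sigma_0.\tag{3}$$

Here $\mu_0,\Sigma_0$ are the empirical moments and $\gamma_3\le\gamma_2$. Every distribution on $\mathcal S$ that satisfies (3) lies in $\mathcal C(\gamma_2)$. Their Definition 2 then passes to $\mathcal D_1$, so the parameter they call $\gamma_2$ is our $\gamma_2+\gamma_1$. So (2011) improved the statistical analysis. We take the radii as given and study the passage to $\mathcal D_1$.

Regions that are convex in $(\mu,\Sigma)$ can be handled directly in portfolio models, where the cost depends on a single linear function of $\xi$ (El Ghaoui et al. 2003, Natarajan et al. 2010). Our lower bounds do not concern those models. For more general costs, the standard reformulations use regions that are convex in the mean and the *uncentered* second moment. Examples are $\mathcal D_1$ and the Gelbrich sets of Nguyen et al. (2021).

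Known hardness results for moment problems draw on restricted supports or higher moments (Bertsimas and Popescu 2005), or on costs with exponentially many implicit pieces (Bertsimas et al. 2010). Our NP-hardness result uses none of these features. Its instances become easy if either $\gamma_1$ or $\gamma_2$ is set to zero. We are not aware of an earlier complexity analysis of $\mathcal C(\gamma_2)$.

The closest algorithmic idea is due to Cheng et al. (2019), in robust mean estimation. They center a semidefinite program at a guess for the mean and improve the guess using the top eigenvector of a dual solution. We also move the center using a dual matrix. To obtain an exponent linear in $\kappa$, we use its whole spectrum. Our restarted random walk is in the spirit of Schöning (1999).

The lower bounds combine a new embedding (Lemma 3) with standard devices. These are hidden caps in convex bodies (Bárány and Füredi 1987, Brieden et al. 2001) and the grouping of clauses (see Chen et al. 2006).

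We use three statements from complexity theory.

- The *Exponential Time Hypothesis* (ETH) asserts that, for some $c_0>0$, satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $O(2^{c_0M})$ (Impagliazzo et al. 2001).
- The *PCP theorem* provides constants $B$ and $\theta\in(0,1)$ for which the following gap problem is NP-hard (Arora et al. 1998, Papadimitriou and Yannakakis 1991). Given a 3-CNF formula in which each variable occurs in at most $B$ clauses, decide whether it is satisfiable or every assignment violates at least $\theta M$ clauses.
- *Gap-ETH* asserts that, for some $B,\theta,c_0>0$, this gap problem cannot be solved in time $O(2^{c_0M})$ (Dinur 2016, Manurangsi and Raghavendra 2017).

## 3. Reducing the Inflation by Moving the Center

After an affine change of variables, we may assume that $\mu_0=0$ and $\Sigma_0=I$. Let $\|\cdot\|$ denote the Euclidean norm, and put

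$$\epsilon=\gamma_1/\kappa,\qquad \mathcal M=\{z\in\mathcal S:\|z\|^2\le\gamma_1\}.$$

Every distribution in $\mathcal C(\gamma_2)$ has its mean in $\mathcal M$. Let $\Pi$ be the projection onto $\mathcal M$. It does not increase the distance to any point of $\mathcal M$.

### 3.1. The Moment Problem

For a center $u\in\mathcal M$, let $\mathcal D(u)$ consist of the distributions on $\mathcal S$ with

$$\|\mathbb E[\xi]\|^2\le\gamma_1,\qquad \mathbb E[(\xi-u)(\xi-u)^{\mathsf T}]\preceq(\gamma_2+\epsilon)I.$$

This is a convex subset of $\mathcal C(\gamma_2+\epsilon)$. The dual of its moment problem is

$$\begin{aligned}\underset{t,\ q,\ Q\succeq0}{\text{minimize}}\quad& t+\sqrt{\gamma_1}\,\|q\|+(\gamma_2+\epsilon)\operatorname{tr}Q\\ \text{subject to}\quad& h(\xi)\le t+q^{\mathsf T}\xi+(\xi-u)^{\mathsf T}Q(\xi-u)\quad\forall\xi\in\mathcal S.\end{aligned}\tag{4}$$

For small $\lambda>0$, the point mass at $(1-\lambda)u$ satisfies both moment constraints strictly. The primal value is finite because each $h_k$ has an affine majorant. Lagrangian duality therefore shows that (4) equals the supremum of $\mathbb E_f[h]$ over the finitely supported $f\in\mathcal D(u)$.

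**Definition 2.** A *call* at $u$ returns a feasible point of (4), with objective value $v$, and a finitely supported $f\in\mathcal D(u)$ such that $v\le\mathbb E_f[h]+\eta$.

Separation for (4) amounts to $K$ convex minimizations over $\mathcal S$, as in Proposition 1 of Delage and Ye (2008). A call is thus polynomial in the same sense as their moment problem, given the usual a priori bounds for the ellipsoid method (Grötschel et al. 1988).

One could make a call at every point of a $\sqrt\epsilon$-net of $\mathcal M$, but such a net can be exponentially large in $m$. The next lemma shows that a call whose value is too low tells us where to look.

**Lemma 1.** *Let $(t,q,Q)$ be feasible in (4) with value $v$. If $f\in\mathcal C(\gamma_2)$ has mean $z$ and $\mathbb E_f[h]>v$, then*

$$(z-u)^{\mathsf T}Q(z-u)>\epsilon\operatorname{tr}Q.\tag{5}$$

*Proof:* Taking expectations in the constraint of (4) gives

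$$\mathbb E_f[h]\le t+q^{\mathsf T}z+\gamma_2\operatorname{tr}Q+(z-u)^{\mathsf T}Q(z-u)\le v-\epsilon\operatorname{tr}Q+(z-u)^{\mathsf T}Q(z-u).\qquad\square$$

Let $w_1,\dots,w_m$ be orthonormal eigenvectors of $Q$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m\ge0$.

**Lemma 2.** *If (5) holds, there are an integer $1\le d\le m$ and a vector $g\in\mathbb Z^d$ with $\|g\|_1\le2d$ such that*

$$\Big\|z-u-\sqrt\epsilon\sum_{i\le d}g_iw_i\Big\|^2\le\|z-u\|^2-\tfrac34\epsilon d.$$

*Proof:* Put $y_i=w_i^{\mathsf T}(z-u)/\sqrt\epsilon$ and $\lambda_{m+1}=0$. Inequality (5) reads

$$0<\sum_i\lambda_i(y_i^2-1)=\sum_{d=1}^m(\lambda_d-\lambda_{d+1})\sum_{i\le d}(y_i^2-1).$$

Hence, for some $d$, the vector $y=(y_1,\dots,y_d)$ has $\|y\|^2>d$. The vector $\bar y=\sqrt d\,y/\|y\|$ then satisfies $\|y-\bar y\|^2\le\|y\|^2-d$.

Round each coordinate of $\bar y$ at random to an adjacent integer, preserving its expectation. The result $g$ always has $\|g\|_1\le\|\bar y\|_1+d\le2d$, and

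$$\mathbb E\|y-g\|^2\le\|y-\bar y\|^2+d/4\le\|y\|^2-3d/4.$$

Some outcome has the required property. □

**Theorem 1.** *Under Assumptions 2 and 3, a bound $v$ of order $\kappa$ with tolerance $\eta$ can be computed*

*(a) deterministically, with at most $24^{2\kappa}$ calls;*

*(b) with probability at least $1-\delta$, with $O(\kappa2^\kappa\ln(2/\delta))$ calls.*

*Each call is accompanied by one eigendecomposition and one projection. Both methods also return a finitely supported $f\in\mathcal C(\gamma_2+\epsilon)$ with $v\le\mathbb E_f[h]+\eta$.*

*Proof:* Both methods return the largest value found by any call, together with the distribution from that call. This gives the last assertion and the right inequality in (2). It remains to prove the left inequality.

(a) Build a tree whose nodes are pairs $(u,b)$ of a center and an integer budget. The root is $(0,2\kappa)$. At $(u,b)$, make a call and create the children

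$$\Big(\Pi\Big(u+\sqrt\epsilon\sum_{i\le d}g_iw_i\Big),\ b-d\Big),\qquad 1\le d\le\min\{b,m\},\quad g\in\mathbb Z^d,\quad\|g\|_1\le2d.$$

For a given $d$, the number of choices of $g$ is at most $4^d\sum_{g\in\mathbb Z^d}2^{-\|g\|_1}=12^d$. An integer $j\ge1$ has $2^{j-1}$ ordered decompositions into positive integers. The number of nodes is therefore at most

$$1+\sum_{j=1}^{2\kappa}2^{j-1}12^j\le24^{2\kappa}.$$

Suppose that some $f\in\mathcal C(\gamma_2)$, with mean $z$, has $\mathbb E_f[h]>v$. Then (5) holds at every node. Say that a node is *close* if $\|z-u\|^2\le\epsilon b/2$. The root is close. At a close node, the integer $d$ of Lemma 2 satisfies $\frac34\epsilon d\le\epsilon b/2$, so the corresponding child exists. Its squared distance to $z$ is at most

$$\epsilon b/2-\tfrac34\epsilon d\le\epsilon(b-d)/2.\tag{6}$$

Thus every close node has a close child, which is impossible in a finite tree.

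(b) Start at $u_0=0$ and take $T=12(\kappa+1)$ steps, making a call at each of $u_0,\dots,u_T$. Given the matrix $Q$ returned at $u_j$, draw independent uniform signs $\sigma_i$ and set

$$u_{j+1}=\Pi(u_j+s),\qquad s=\sqrt{\frac{\epsilon}{\operatorname{tr}Q}}\sum_i\sigma_i\sqrt{\lambda_i}\,w_i.$$

If $Q=0$, take $s=0$.

Fix $f\in\mathcal C(\gamma_2)$ with mean $z$. Let $j^*$ be the first index at which the returned value is at least $\mathbb E_f[h]$, with $j^*=\infty$ if there is none. Define

$$\Phi_j=2^{-\|z-u_j\|^2/\epsilon}\le1.$$

Condition on the past at a step $j<j^*$. Then $\|s\|^2=\epsilon$. The variable $Y=s^{\mathsf T}(z-u_j)/\epsilon$ is symmetric, and $\mathbb E[Y^2]>1$ by (5). Since $a\mapsto\cosh\sqrt a$ is convex and increasing,

$$\mathbb E[\Phi_{j+1}]\ge\tfrac12\Phi_j\,\mathbb E[4^Y]=\tfrac12\Phi_j\,\mathbb E[\cosh(Y\ln4)]\ge\tfrac12\Phi_j\cosh(\ln4)=\tfrac{17}{16}\Phi_j.$$

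Hence $(16/17)^j\Phi_j$, stopped at $j^*$, is a submartingale. As $(17/16)^{12}>2$, we obtain

$$2^{-\kappa}\le\Phi_0\le\mathbb P(j^*\le T)+(16/17)^T\le\mathbb P(j^*\le T)+2^{-\kappa-1}.$$

After $\lceil2^{\kappa+1}\ln(1/\delta)\rceil$ independent walks, $\mathbb P(v\ge\mathbb E_f[h])\ge1-\delta$. Letting $\mathbb E_f[h]$ increase to $\Psi(\gamma_2)$ completes the proof. □

### 3.2. The Distributionally Robust Stochastic Program

The centers visited in Theorem 1 depend on $x$, so the returned bound need not be convex in $x$. The returned distributions nevertheless give valid cuts.

**Proposition 1.** *Let Assumptions 1–3 hold, and suppose that $\Psi(\cdot\,;\gamma_2+\epsilon)$ varies by at most $G\ge\eta$ on $\mathcal X$. With $O(n^2\log(2RG/(\rho\eta)))$ applications of Theorem 1(a), one can find $x^*\in\mathcal X$ and $v$ such that*

$$\Psi(x^*;\gamma_2)\le v\le\inf_{x\in\mathcal X}\Psi(x;\gamma_2+\gamma_1/\kappa)+2\eta.$$

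*Proof:* Let $\Psi^+=\Psi(\cdot\,;\gamma_2+\epsilon)$. Run the ellipsoid method, using the oracle for $\mathcal X$ at infeasible iterates. At a feasible iterate $x_i$, obtain $v_i$ and $f_i$ from Theorem 1(a). Cut with a subgradient $s_i$ of $\mathbb E_{f_i}[h(\cdot,\xi)]$ at $x_i$. Every $x\in\mathcal X$ with $s_i^{\mathsf T}(x-x_i)\ge0$ satisfies

$$\Psi^+(x)\ge\mathbb E_{f_i}[h(x,\xi)]\ge\mathbb E_{f_i}[h(x_i,\xi)]\ge v_i-\eta.$$

In particular, we can stop if $s_i=0$.

By convexity, the set where $\Psi^+\le\inf\Psi^++\eta$ contains a copy of $\mathcal X$ scaled by $\eta/(2G)$. After the stated number of iterations, the ellipsoid has smaller volume than this copy. Some point of the copy has then been removed by a cut at a feasible iterate. Thus $\min_iv_i\le\inf\Psi^++2\eta$, and we return the iterate attaining this minimum. □

Whenever the true distribution is supported on $\mathcal S$ and satisfies (3), its expected cost at $x^*$ is at most $v$. Any confidence level established for (3) therefore carries over.

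### 3.3. Consequences

Call an instance *explicit* if $\mathcal S=\mathbb R^m$, $\mu_0=0$, $\Sigma_0=I$, and $h(\xi)=\max_k(a_k^{\mathsf T}\xi+b_k)$ is given by a list of rational coefficients. Let $N$ be its binary length, including $\gamma_1,\gamma_2$ and $\eta$.

**Corollary 1.** *For explicit instances, bounds of order $\kappa=O(\log N)$ can be computed in polynomial time.*

*Proof:* Theorem 1(a) makes polynomially many calls, and only their dual solutions are needed. Problem (4) is now a strictly feasible semidefinite program. Its constraint at the point $(1-\lambda)u$ used above confines its near-optimal solutions to a ball whose radius has polynomial bit length. It is therefore solvable in polynomial time.

To allow for an approximate eigendecomposition, replace $Q$ by a nearby matrix $Q'\succeq Q$ with known eigenvectors. This preserves feasibility and changes the value by an arbitrarily small amount. The spare term $\epsilon d/4$ in (6) absorbs the rounding of the centers. □

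**Example 1.** Let $\mathcal S=\mathbb R^m$ and $h(\xi)=\|\xi\|_\infty$. The Delage–Ye bound is $\sqrt{m(\gamma_2+\gamma_1)}$, attained by the uniform distribution on the points $\pm\sqrt{m(\gamma_2+\gamma_1)}\,e_i$. A bound of order $\kappa$ is at most $\sqrt{m(\gamma_2+\gamma_1/\kappa)+\gamma_1}+\eta$. The difference is minor when $\gamma_1\ll\gamma_2$, but it is substantial in high dimension when the mean is poorly known.

**Remark 1.** The shape of the moment region matters little. Let $\mathcal U$ be a compact convex set of pairs $(\mu,\Sigma)$ with $\mu\in\mathcal M$ and $\Sigma\succeq0$, containing a pair with $\mu=0$. Require that $(\mathbb E[\xi],\Sigma)\in\mathcal U$ and $\operatorname{Cov}(\xi)\preceq\Sigma$ for some $\Sigma$, and project the centers onto the set of means allowed by $\mathcal U$. The constraint $\mathbb E[(\xi-u)(\xi-u)^{\mathsf T}]\preceq\Sigma+\epsilon I$ is convex in $(f,\Sigma)$ and holds strictly for the point mass at $u$. Its multiplier $Q$ satisfies Lemma 1. The same numbers of convex problems therefore suffice for an inflation of $\epsilon I$.

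## 4. Lower Bounds

Fix rational numbers $\gamma_1,\gamma_2>0$ and let $\mathcal S=\mathbb R^m$. By rescaling $\xi$, we may take $\gamma_2=1$ and $\gamma_1=r^2$, so that $\epsilon=r^2/\kappa$. Constants in this section may depend on $r$.

### 4.1. Embedding a Nonconvex Problem in the Choice of the Mean

Let $\phi_1,\dots,\phi_L$ be 1-Lipschitz functions on $\mathbb R^d$ that vanish at $0$, and let $\alpha\in\{0,1\}$. Define

$$F(z)=\frac{\alpha}{\sqrt d}\|z\|_1+\frac1L\sum_{l=1}^L\phi_l(z),\qquad F^*=\max_{\|z\|\le r}F(z).$$

We construct a cost whose worst-case mean must nearly maximize $F$. The construction will tolerate an inflation of order $1/d$, which is what makes the lower bounds tight.

Given an accuracy $\tau\in(0,1]$, set

$$\beta=\min\Big\{1,\frac{\tau r}6\Big\},\qquad \Delta=\frac{\beta\tau r}{12},\qquad P=\max\Big\{4r\sqrt{3d},\frac{9r^2}\Delta\Big\},\qquad \kappa_0=\Big\lceil\frac{r^2(d+P)}{2\Delta}\Big\rceil.$$

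Let $J$ be the least multiple of $6dL$ that is at least $(Pr/\Delta)^2$. Form a list $g_1,\dots,g_J$ with $J/3$ entries from each family below. Within a family, every member appears equally often.

1. The $2d$ functions $a^{\mathsf T}\zeta-\frac12\|a\|^2$, where $a=\pm\sqrt{(3-\alpha\beta^2)d}\,e_i$.
2. The $d$ functions $\max\{a^{\mathsf T}\zeta-\frac12\|a\|^2:a=\pm\alpha\beta\sqrt d\,e_i\}$.
3. The $L$ functions $\beta\phi_l(\zeta)$.

For $\xi=(\zeta,\omega)\in\mathbb R^d\times\mathbb R^J$, let

$$h(\xi)=\max_{j\le J}\Big\{g_j(\zeta)+\frac P{\sqrt J}|\omega_j|\Big\}.\tag{7}$$

The coordinates $\omega$ reward a distribution for making every index $j$ equally likely. The first two families then use up the variance available to $\zeta$. This leaves the functions $\phi_l$ to be evaluated close to the mean.

**Lemma 3.** *Let $W=d/2+P+\beta F^*/3$. For the cost (7) and every $\kappa\ge\kappa_0$,*

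$$W-\Delta\le\Psi(1)\le\Psi(1+\epsilon)\le W+4\Delta.$$

*If $\alpha=0$, the left inequality is witnessed by a finitely supported distribution with covariance exactly $I$.*

*Proof:* Put $\ell_j(z)=g_j(z)-g_j(0)$. For $\|z\|\le r$, the construction gives

$$\frac1J\sum_j\ell_j(z)=\frac\beta3F(z),\qquad \frac1J\sum_j\ell_j(z)^2\le\frac43r^2,\qquad|\ell_j(z)|\le r\sqrt{3d}.\tag{8}$$

In the middle sum, the first two families contribute $\|z\|^2$ and the third contributes at most $\beta^2\|z\|^2/3$.

*Lower bound.* Let $z$ maximize $F$. For $j$ in the first two families, let $a_j$ be the slope of a piece of $g_j$ that is active at $z$. For $j$ in the third family, let $a_j=0$. Then $J^{-1}\sum_ja_ja_j^{\mathsf T}=I$, and the average $\bar a=J^{-1}\sum_ja_j$ has norm $\alpha\beta/3$.

Choose $j$ uniformly, choose an independent uniform sign, and set

$$\zeta=z+a_j-\bar a,\qquad\omega=\pm\sqrt J\,e_j.$$

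This vector has mean $(z,0)$ and covariance $\operatorname{diag}(I-\bar a\bar a^{\mathsf T},I)\preceq I$, with equality when $\alpha=0$.

In the first two families, $g_j(\zeta)\ge\ell_j(z)+\frac12\|a_j\|^2-a_j^{\mathsf T}\bar a$. In the third, $g_j(\zeta)\ge\ell_j(z)-\beta\|\bar a\|$. Averaging and using $\beta^2/2\le\Delta$, we get

$$\mathbb E[h]\ge W-\|\bar a\|^2-\tfrac13\beta\|\bar a\|\ge W-\tfrac29\beta^2\ge W-\Delta.$$

*Upper bound.* Take any distribution in $\mathcal C(1+\epsilon)$ and let $z=\mathbb E[\zeta]$. Let $\tilde\jmath$ be the least maximizing index in (7). Define

$$p_j=\mathbb P(\tilde\jmath=j),\qquad\delta_j=\sqrt{p_j}-J^{-1/2},\qquad H^2=\sum_j\delta_j^2.$$

Then $J^{-1/2}\sum_j\sqrt{p_j}=1-H^2/2$, which lies in $[0,1]$.

The inequalities $a^{\mathsf T}y-\frac12\|a\|^2\le\frac12\|y\|^2$ and $\beta\|y\|\le\frac12\|y\|^2+\frac12\beta^2$ show that, for every $j$,

$$g_j(z+y)\le\ell_j(z)+\tfrac12\|y\|^2+\tfrac12\beta^2.$$

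Since $\mathbb E\|\zeta-z\|^2\le(1+\epsilon)d$, it follows that

$$\mathbb E[g_{\tilde\jmath}(\zeta)]\le\sum_jp_j\ell_j(z)+\frac{(1+\epsilon)d}2+\frac{\beta^2}2.\tag{9}$$

Next, $p_j=1/J+2\delta_j/\sqrt J+\delta_j^2$. By (8) and the Cauchy–Schwarz inequality,

$$\sum_jp_j\ell_j(z)\le\frac\beta3F^*+3rH+r\sqrt{3d}\,H^2.\tag{10}$$

Each $\omega_j$ has $|\mathbb E[\omega_j]|\le r$ and variance at most $1+\epsilon$. Hence $\mathbb E[|\omega_j|\mathbb 1\{\tilde\jmath=j\}]\le rp_j+\sqrt{(1+\epsilon)p_j}$. Summing over $j$ gives

$$\frac P{\sqrt J}\,\mathbb E|\omega_{\tilde\jmath}|\le\frac{Pr}{\sqrt J}+P-\frac{PH^2}2+\frac{P\epsilon}2.\tag{11}$$

Combine (9)–(11) and use $r\sqrt{3d}\le P/4$ to obtain

$$\mathbb E[h]\le W+\frac{\beta^2}2+\frac{\epsilon(d+P)}2+\frac{Pr}{\sqrt J}+\Big(3rH-\frac{PH^2}4\Big).$$

The last term is at most $9r^2/P$. By the choices of $\beta$, $\kappa_0$, $J$ and $P$, respectively, each of the four terms following $W$ is at most $\Delta$. □

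A bound of order $\kappa\ge\kappa_0$ with tolerance $\Delta$ thus lies within $5\Delta$ of $W$. If we round the cost in a way that changes all expectations by at most $\Delta$, the bound still lies within $6\Delta$ of $W$. In both cases it determines $F^*$ with error at most

$$18\Delta/\beta=\tfrac32\tau r.\tag{12}$$

### 4.2. Costs Given by an Oracle

**Theorem 2.** *For all fixed $\gamma_1,\gamma_2>0$, there are $c,\eta>0$ with the following property for all large $\kappa$. Suppose that an algorithm, possibly randomized, computes a bound of order $\kappa$ with tolerance $\eta$, with probability at least $2/3$, for every cost satisfying Assumption 2. Then it makes at least $2^{c\kappa}$ oracle queries in the worst case. This holds even when $\mathcal S=\mathbb R^m$ and $m,K=O(\kappa)$.*

*Proof:* Use (7) with $L=1$, $\alpha=1$ and $\tau=1/10$. Then $\Delta$ is constant, $P=O(\sqrt d)$, and $J,\kappa_0=O(d)$. Set $\eta=\Delta$ and choose $d=\Theta(\kappa)$ such that $\kappa_0\le\kappa$. If $\phi_1$ is concave, the cost is a maximum of at most $4J$ concave functions.

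We consider two kinds of function $\phi_1$. The first is $\phi^0(z)=-\|z\|$. Since $\|z\|_1\le\sqrt d\,\|z\|$, it gives $F^*=0$. The second depends on a unit vector $s\in\{\pm d^{-1/2}\}^d$:

$$\phi^s(z)=-\max\{y^{\mathsf T}z:\ \|y\|\le1,\ y^{\mathsf T}s\le1/2\}.$$

It gives $F^*\ge F(rs)=r/2$. All these functions are concave, are 1-Lipschitz and vanish at $0$. By (12), no number is a valid bound for both $\phi^0$ and $\phi^s$.

If $s^{\mathsf T}z\le\|z\|/2$, the two functions have the same value at $z$. They also share a supergradient there, namely $-z/\|z\|$, or $0$ when $z=0$. Let both oracles return it. For fixed $z$ and uniformly random $s$, Hoeffding's inequality gives

$$\mathbb P(s^{\mathsf T}z>\|z\|/2)\le e^{-d/8}.$$

Suppose that the algorithm makes at most $T$ queries. Fix its random bits and run it on $\phi^0$. With probability at least $1-Te^{-d/8}$ over $s$, its run on $\phi^s$ is identical. Its average error probability on $\phi^s$ is therefore at least $2/3-Te^{-d/8}$. This forces $T\ge e^{d/8}/3$. □

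### 4.3. Explicit Piecewise-Linear Costs

The difficulty remains when the whole cost is visible.

**Theorem 3.** *Fix any rational $\gamma_1,\gamma_2>0$ and consider explicit instances.*

*(a) Computing $\Psi(\gamma_2)$ within a given tolerance is NP-hard.*

*(b) Under ETH, no algorithm computes bounds of order $\kappa$ in time $2^{o(\kappa)}\operatorname{poly}(N)$.*

*(c) Under ETH, if $\kappa(N)/\log N\to\infty$, no polynomial-time algorithm computes bounds of order $\kappa(N)$.*

*Proof:* Take a 3-CNF formula with $M$ clauses and an integer $2\le L\le M$. Split the clauses into $L$ groups of at most $\lceil M/L\rceil$ clauses. Each group involves at most $s=3\lceil M/L\rceil\le6M/L$ variables. List the satisfying assignments of each group. If a list is empty, the formula is unsatisfiable and we are done.

Choose $2^s$ words in $\{\pm1\}^{8s}$ with pairwise Hamming distance at least $2s$. A greedy search finds them in time $2^{O(s)}$, because each chosen word excludes at most a fraction $e^{-s}$ of all words, by Hoeffding's inequality. Use these words to encode assignments to ordered sets of at most $s$ variables.

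Give each pair of groups its own block of $8s$ coordinates, so that $d=4sL(L-1)\le24LM$. For a satisfying assignment $y$ of group $l$, define $c_{l,y}\in\mathbb R^d$ as follows. In the block of $\{l,l'\}$, it holds the codeword of the restriction of $y$ to the variables shared by groups $l$ and $l'$. In blocks not involving $l$, it is zero. Thus $\|c_{l,y}\|^2=2d/L$. Set

$$\alpha=0,\qquad\phi_l(z)=\sqrt{\frac L{2d}}\ \max_yc_{l,y}^{\mathsf T}z.$$

These functions are 1-Lipschitz, and

$$F^*=\frac r{\sqrt{2dL}}\ \max_{y_1,\dots,y_L}\Big\|\sum_lc_{l,y_l}\Big\|.$$

Every coordinate of the sum receives exactly two signs. If the formula is satisfiable, all these pairs of signs can agree. The squared norm is then $4d$, and $F^*=r\sqrt{2/L}$. Otherwise, every choice $y_1,\dots,y_L$ contains two assignments that disagree on a shared variable. The squared norm is then at most $4(d-2s)$, and

$$F^*\le r\sqrt{2/L}\,\Big(1-\frac1{4L^2}\Big)\le r\sqrt{2/L}-\frac r{2L^3}.$$

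Use (7) with $\tau=1/(10L^3)$. The cost is a maximum of at most $2^{s+1}J$ affine functions. Changing every coefficient by at most $\delta$ changes the cost by at most $\delta(1+\|\xi\|_1)$, whose expectation is $O(\delta m)$. We can therefore round to $O(\log M)$ binary places and change all expectations by at most $\Delta$. By (12), a bound of order $\kappa_0$ with tolerance $\Delta$ decides satisfiability.

For (a), take $L=M$. Then $s=3$ and the reduction takes polynomial time. An upper estimate of $\Psi(\gamma_2)$ within $\Delta$ is a bound of every order.

For (b) and (c), let $L$ be a large constant. Then $\kappa_0=O_L(M)$. Both $N$ and the time of the reduction are at most $2^{O(M/L)}\operatorname{poly}(M)$, with an absolute constant in the exponent. An algorithm running in time $2^{o(\kappa)}N^C$, where $C\ge1$, would decide satisfiability in time $2^{O(CM/L)+o(M)}$. For large $L$ this contradicts ETH, which proves (b).

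For (c), repeat pieces if necessary so that $N\ge2^{M/L}$. Then $\kappa_0=O_L(\log N)\le\kappa(N)$ for large $M$, and the same contradiction follows. □

Under ETH, the order $\log N$ in Corollary 1 is therefore optimal. The hardness also applies to the original confidence region.

**Corollary 2.** *Theorem 3 remains true if $\Psi(\gamma_2)$, in part (a) and on the left of (2), is replaced by the worst case over the distributions satisfying (3). It also remains true for the members of $\mathcal C(\gamma_2)$ whose covariance is exactly $\gamma_2\Sigma_0$.*

*Proof:* Both families lie in $\mathcal C(\gamma_2)$. Since the reduction uses $\alpha=0$, both contain the distribution that witnesses the lower bound in Lemma 3. □

**Remark 2.** The lower bounds also apply to finding only the decision $x^*$ of Proposition 1. Each reduction provides a threshold $\bar v$ and numbers $0<g\le G$, with $1/g$ and $G$ polynomially bounded, such that

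$$\Psi(1)\ge\bar v+g\qquad\text{or}\qquad\bar v-G\le\Psi(1)\le\Psi(1+\epsilon)\le\bar v-g.$$

Consider the cost $x(h(\xi)-\bar v)$ on $\mathcal X=[0,1]$. The guarantee of Proposition 1 forces $x^*\le2\eta/g$ in the first case and $x^*\ge(g-2\eta)/G$ in the second. These ranges are disjoint when $\eta<g^2/(4G)$.

## 5. Application to Chebyshev Bounds with a Poorly Known Mean

In Section 4, the inflation $\gamma_1/\kappa$ is eventually small compared with $\gamma_2$. One might hope that a generous allowance, such as doubling the covariance, would make the problem easy however large $\gamma_1$ is. We show that this fails for the probability bounds of Delage and Ye (2008, Example 1).

Let $\mathcal S=\mathbb R^m$, $\mu_0=0$, $\Sigma_0=I$ and $\gamma_2=1$. Let $h$ be the indicator of a union of explicitly listed affine subspaces, and let $\gamma_1$ be part of the input. For fixed $\delta\in(0,1)$, the *$\Gamma$-gap problem* is to distinguish

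$$\Psi(1)=1\qquad\text{from}\qquad\Psi(\Gamma)\le\delta.$$

Problem (4) is again a semidefinite program, and the proofs of Theorem 1 and Corollary 1 apply. For every fixed $c>0$, the gap problem is thus solvable in polynomial time when $\Gamma\ge1+c\gamma_1/\log N$.

**Theorem 4.** *Fix $\delta\in(0,1)$.*

*(a) The $\Gamma$-gap problem is NP-hard for every constant $\Gamma\ge1$.*

*(b) Under Gap-ETH, for every $C$ there is $c>0$ such that the gap problem, with $\Gamma$ part of the input, cannot be solved in time $O(N^C)$. This holds even if $\Gamma\ge\max\{N^c,\ c\gamma_1/\log N\}$.*

*Proof:* Take an instance of the gap problem of Section 2, with $M$ clauses and $\nu\le3M$ variables. Write truth values as $\pm1$. Split the clauses into $t$ groups whose sizes differ by at most one. A *transversal* consists of one clause from each group. The number $J$ of transversals satisfies $\lfloor M/t\rfloor^t\le J\le(2M/t)^t$. Set

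$$a=\Big\lceil\sqrt{\frac{36BM\Gamma}{\theta t\delta}}\Big\rceil,\qquad b=\lfloor\sqrt J\rfloor,\qquad\gamma_1=4Ma^2=O(\Gamma M^2/t).$$

For each transversal $j$ and each assignment $y$ to its variables that satisfies its clauses, include the affine subspace

$$A_{j,y}=\{(\zeta,\omega)\in\mathbb R^\nu\times\mathbb R^J:\ \omega=be_j,\ \ \zeta_i=ay_i\text{ for every variable }i\text{ of }j\}.$$

There are at most $8^tJ$ subspaces.

Suppose that $z$ satisfies the formula. Let $\zeta=az$ and $\omega=be_j$, with $j$ uniform. This vector always lies in the union. Its covariance is at most $I$, and its mean has squared norm at most $3Ma^2+1\le\gamma_1$. Hence $\Psi(1)=1$.

Now suppose that every assignment violates at least $\theta M$ clauses. Take a distribution in $\mathcal C(\Gamma)$, and let $z$ be the sign vector of $\mathbb E[\zeta]$, with ties broken arbitrarily. Call a transversal *typical* if $z$ violates at least $\theta t/4$ of its clauses. A uniform transversal contains each clause with probability at least $t/(2M)$, so it contains at least $\theta t/2$ violated clauses on average. By Hoeffding's inequality, at most $Je^{-\theta^2t/8}$ transversals are atypical.

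If $\xi\in A_{j,y}$ with $j$ typical, then $y$ differs from $z$ in at least $\theta t/(4B)$ variables. Each of them contributes at least $a^2$ to $\|\zeta-\mathbb E[\zeta]\|^2$, whose expectation is at most $3M\Gamma$. By Markov's inequality, the union of these subspaces has probability at most

$$\frac{12BM\Gamma}{\theta ta^2}\le\frac\delta3.$$

The remaining subspaces have total probability at most $b^{-2}\sum_{j\text{ atypical}}\mathbb E[\omega_j^2]$. Since $b^2\ge J/4$, we conclude that

$$\Psi(\Gamma)\le\frac\delta3+4\Gamma e^{-\theta^2t/8}+\frac{4\gamma_1}J.\tag{13}$$

For (a), choose a constant $t\ge3$ that makes the second term at most $\delta/3$. Then $J=\Theta(M^t)$ and $\gamma_1=O(M^2)$, so the third term tends to zero. The reduction takes polynomial time, and the PCP theorem applies.

For (b), let $L\ge2$ be a large constant, and take $t=\lfloor M/L\rfloor$ and $\Gamma=\lfloor e^{\theta^2t/16}\rfloor$. Since $J\ge2^t$ and $\gamma_1=O(\Gamma LM)$, the last two terms of (13) tend to zero. We have $N\ge2^t$, while both $N$ and the time of the reduction are at most $2^{O(M\log L/L)}$. Consequently $\Gamma\ge\max\{N^c,c\gamma_1/\log N\}$ for some $c>0$ independent of $M$, once $M$ is large. If $L$ is large enough in terms of $C$, an $O(N^C)$ algorithm contradicts Gap-ETH. □
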